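# Hardness of Uniform Generation of Similar Graphs by ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghafoor and Akutsu showed that a ReLU network of constant depth and size $\mathcal O(n^2d)$ can generate every graph within edit distance $d$ of a given $n$-vertex graph. They asked for networks that generate these graphs with approximately equal probabilities. We show that this task is as hard as sampling the solutions of an arbitrary NP problem. From any satisfiable Boolean circuit we construct, in polynomial time, a graph $G$ and a distance $d$ such that a uniformly random graph within distance $d$ of $G$, counted up to isomorphism, reveals an almost uniformly random satisfying input. This holds for unit costs, for every fixed number of labels, including one, and for $d\le n^{\varepsilon}$. Consequently, polynomial-size networks that take $G$ as input and generate almost uniformly exist if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. If keyless multi-collision-resistant hash functions exist, polynomial size is insufficient even when a separate network is designed for each graph with unlimited computation. The lower bounds apply to every depth and to every constant total variation error below 1. We also show that approximating the number of similar graphs is NP-hard.

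## 1 Introduction

Generative networks are used to propose molecules, perturb networks and augment structured data. Trained models such as GraphRNN [1] give no guarantee that their outputs satisfy a prescribed constraint. This has led to the question of how large a network must be to generate a specified family of discrete objects exactly. Ghafoor and Akutsu constructed such ReLU networks for the strings [2], trees [3] and graphs [4] within a given edit distance of a given object.

Graph edit distance [5] is NP-hard to compute [6], even for labeled paths [7]. This does not obstruct generation, because a generator only applies edit operations and never has to measure a distance. The networks of [4] work in this way and reach every graph at distance at most $d$. However, many sequences of operations can lead to the same graph, so the output distribution may be very uneven. Making it approximately uniform is posed as an open problem in [4, Section 8]. Since isomorphic graphs have edit distance zero, we count them as the same graph.

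Several results make a positive answer plausible. The strings within a given edit distance are accepted by a small nondeterministic automaton, so they can be sampled uniformly in polynomial time [8]. There are also efficient samplers for the isomorphism classes of all $n$-vertex graphs [9] and of connected multigraphs with given bounded degrees [10]. The closest negative results that we know are due to Goldberg and Jerrum. Exactly counting the non-isomorphic subtrees of a tree is #P-complete [11], and approximately counting the orbits of a permutation group on words is #BIS-hard [12]. Pak and Zhang [13] give a recent account of exact counting up to isomorphism. These results do not decide whether similar graphs can be generated uniformly.

In this paper, we answer the question of [4] negatively, under complexity assumptions. Our main theorem is unconditional: the uniform distribution on the graphs similar to a suitable graph simulates the uniform distribution on the satisfying inputs of any circuit. The idea is to start from a highly symmetric graph in which some triangles are missing. Inserted edges supply most of these triangles. The triangles that remain missing can be placed in many inequivalent ways, and this multiplicity makes the minimum vertex covers of an auxiliary graph dominate the count.

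The proof uses several known ideas. Favoring optimal solutions by multiplicity goes back to Jerrum, Valiant and Vazirani [14], and linking copies of a variable by an expander to Papadimitriou and Yannakakis [15]. Our gadget, with one vertex for each local assignment, resembles that of Cai, Fürer and Immerman [16]. Our estimates of sizes and automorphisms follow the approach of the enumerations of Lupanov [17] and Wright [18]. We prove the versions that we need.

Section 2 gives definitions. Section 3 encodes circuits by vertex covers, and Section 4 proves the main theorem and the hardness of counting. Section 5 treats networks designed for a single graph, and Section 6 treats networks that receive the graph as input. Section 7 concludes.

## 2 Preliminaries

Graphs are simple and have vertex labels in $\Sigma=\{1,\dots,m\}$, where $m\ge1$ is fixed. Isomorphisms preserve labels. As in [4], there are five edit operations, each of cost 1: substitution of a label, insertion or deletion of an isolated vertex, and insertion or deletion of an edge.

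We fix a set of *allowed* operations that either contains edge insertion or consists of the two deletions. This covers the networks $\mathrm{GE}_d$ (all operations), $\mathrm{GI}_d$ (insertions) and $\mathrm{GD}_d$ (deletions) of [4], as well as editing of edges only. Let $B(G,d)$ be the set of isomorphism classes of graphs obtainable from $G$ by at most $d$ allowed operations. We also fix $\varepsilon\in(0,1]$.

A ReLU network is a feedforward network of arbitrary depth with rational weights and activation $\mathrm{ReLU}(x)=\max(0,x)$. Its *size* is the bit length of its description, so it can be evaluated in time polynomial in its size. Its random inputs are independent fair bits. The grid-valued inputs of [4] can be simulated from bits with polynomial overhead and exponentially small error. Its output is read as a padded pair of label and adjacency matrices.

Two distributions are *$\eta$-close* if their total variation distance is at most $\eta$. For a satisfiable circuit $\Psi$, let $\pi_\Psi$ be the uniform distribution on its satisfying inputs. We will use the bound
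$$\sum_{j\le r}\binom Mj\le y^{-r}(1+y)^M\le y^{-r}e^{yM}\qquad(0<y\le1).\tag{1}$$

Let $G^\circ$ be $G$ without its isolated vertices. Let $c_G(H)$ be the least number of allowed vertex operations that turn the multiset of labels of $G$ into that of $H$, and put
$$\mu_G(H)=c_G(H)+|E(H)|-|E(G)|.$$

**Lemma 1.** *Suppose that edge insertion is allowed, all labels of $G$ are 1, and $G$ has at least $2d$ isolated vertices.*

*(a) If $G^+$ is $G$ with $j$ more isolated vertices labeled 1, then adding $j$ such vertices is a bijection from $B(G,d)$ to $B(G^+,d)$.*

*(b) Every $H\in B(G,d)$ is obtained by a **script**: at most $d$ allowed operations that change each pair at most once, apply at most one vertex operation to each vertex, and delete no vertex of $G^\circ$.*

*(c) If $H\in B(G,d)$, then $\mu_G(H)\le d$. If an edit path of length at most $d$ from $G$ to $H$ deletes an edge, then $\mu_G(H)\le d-2$. Conversely, if $\mu_G(H)\le d$ and $H$ has a subgraph isomorphic to $G^\circ$, then $H\in B(G,d)$.*

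*Proof.* (a) The map is clearly injective. It is surjective because $d$ operations touch at most $2d$ vertices and so leave $j$ isolated vertices of $G^+$ untouched.

(b) Keep only the net effect of an edit path. If a vertex of $G^\circ$ is deleted, keep it as an isolated vertex and delete an untouched isolated vertex instead. If there are $x$ such deletions, the other operations leave at least $2x$ isolated vertices untouched.

(c) An edit path with $j$ edge deletions has $|E(H)|-|E(G)|+2j$ edge operations and at least $c_G(H)$ vertex operations. For the converse, perform the $c_G(H)\le d$ vertex operations outside $G^\circ$. Match the resulting vertices with those of $H$, extending the given copy of $G^\circ$, and insert the missing edges. ∎

## 3 Encoding Circuits by Vertex Covers

For a graph $F$ and $S\subseteq V(F)$, let $\mathrm{unc}(S)$ be the number of edges with no end in $S$. We call these edges *uncovered*.

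**Lemma 2.** *There is an absolute integer constant $c_0\ge1$ with the following property. Given a circuit $\Psi$ of size at most $s$, one can construct in time $\mathrm{poly}(s)$ a graph $F$ with $N\ge s^2$ vertices and maximum degree $\mathcal O(1)$, and a polynomial-time map $\mathrm{asg}$ from subsets of $V(F)$ to inputs of $\Psi$. Suppose that $\Psi$ is satisfiable, $Q=N^{c_0}$ and $\theta\in[0.4,0.6]$. If $S$ is drawn with probability proportional to*
$$Q^{-\theta|S|-\mathrm{unc}(S)},\tag{2}$$
*then $\mathrm{asg}(S)$ is $1/N$-close to $\pi_\Psi$.*

*Proof.* Introduce a variable and defining clauses for each gate, and require the output to be 1. Then replace the occurrences of each variable by copies joined in a cycle of implications. We obtain a CNF formula $\varphi$ with at most three variables in each clause and at most three clauses on each variable. Its satisfying assignments correspond bijectively, by restriction, to those of $\Psi$.

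Let $\ell$ be the least square that is at least $s^2$ and at least the number of variables. By [19], we can construct in polynomial time a bounded-degree graph on $\{1,\dots,\ell\}$ in which every set $A$ with $|A|\le\ell/2$ has $\Omega(|A|)$ outgoing edges. We call it the expander.

**Construction:** For each $t\le\ell$, the graph $F$ has the following disjoint cliques.

- For each variable $x$, there is a clique $\{(x,0,t),(x,1,t)\}$.
- For each clause $C$, there is a clique with a vertex $(C,\beta,t)$ for each satisfying assignment $\beta$ of the variables of $C$.

Join $(C,\beta,t)$ to $(x,\beta(x),t)$ for each variable $x$ of $C$. Join $(x,0,t)$ to $(x,1,t')$ for each ordered pair $(t,t')$ adjacent in the expander. The map $\mathrm{asg}$ sets an input variable $x$ to 1 exactly when $(x,1,1)\in S$.

**Weight of a set:** Call one of the listed cliques *proper* if exactly one of its vertices is outside $S$. Let $\mathrm{def}(S)$ be the number of improper cliques plus the number of uncovered edges between cliques. Let $N_0$ be $N$ minus the number of cliques. For $i\ne1$ we have $\theta(1-i)+\binom i2\ge0.4$. Applying this to each clique with $i\neq 1$ vertices outside $S$ gives
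$$\theta|S|+\mathrm{unc}(S)\ge\theta N_0+0.4\,\mathrm{def}(S),$$
with equality when $\mathrm{def}(S)=0$.

**Number of sets:** Let $\mathrm{def}(S)=j$. A proper variable clique has *value* $b$ if $(x,b,t)\in S$. Let $\sigma(x)$ be a most frequent value among the proper cliques of $x$. An expander edge leaving the cliques with the other value either ends at an improper clique or gives an uncovered edge. By expansion, all but $\mathcal O(j)$ variable cliques are proper and agree with $\sigma$.

Therefore all but $\mathcal O(j)$ clause cliques are proper, meet no uncovered edge, and are adjacent only to such variable cliques. In such a clique the omitted vertex is $(C,\sigma|_C,t)$, and in particular $\sigma$ satisfies $C$.

It follows that the sets with $j=0$ correspond bijectively to the satisfying assignments. Let their number be $W\ge1$. For $j\ge1$, the set $S$ is determined by $\sigma$ and its restriction to $\mathcal O(j)$ exceptional cliques. If $\sigma$ violates a clause, all $\ell$ cliques of that clause are exceptional. In that case $\ell=\mathcal O(j)$, and there are at most $2^\ell=2^{\mathcal O(j)}$ choices of $\sigma$. Hence at most $WN^{cj}$ sets have $\mathrm{def}(S)=j$, for an absolute constant $c$.

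Take $c_0\ge2.5(c+2)$. The probability that $\mathrm{def}(S)>0$ is then at most $\sum_{j\ge1}N^{-2j}\le1/N$, and the other sets have equal weights. ∎

## 4 Encoding Circuits by Similar Graphs

We next realize the weights (2) by counting the members of $B(G,d)$.

**Theorem 1.** *Given a circuit $\Psi$ and an integer $s$ at least its size, one can construct in time $\mathrm{poly}(s)$*

- *a graph $G$ with $n$ vertices, all labeled 1,*
- *an integer $d\le n^\varepsilon$, and*
- *a polynomial-time map $\mathrm{Dec}$ from isomorphism classes of graphs to inputs of $\Psi$,*

*with the following property. If $\Psi$ is satisfiable and $H$ is uniform on $B(G,d)$, then $\mathrm{Dec}(H)$ is $1/s$-close to $\pi_\Psi$.*

*Proof.* We may increase $s$, so we assume that it is large. Asymptotic notation refers to $s\to\infty$ and is uniform in $\Psi$. Take $F,N,Q$ from Lemma 2. Since $N\ge s^2$, it suffices to obtain error $\mathcal O(1/N)$. Until Step 8, we assume that edge insertion is allowed and ignore the condition $d\le n^\varepsilon$.

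**Step 1. Construction:** Let $E_i$ be the set of edges of $F$ at a vertex $i$. Define a graph $K$ with

- an *edge hub* $(p,a)$ of *type* $p$, for each $p\in E(F)$ and $a\in\mathbb Z_Q$;
- a *vertex hub* $(i,\alpha)$ of *type* $i$, for each $i\in V(F)$ and $\alpha\in\mathbb Z_Q^{E_i}$;
- an edge between $(i,\alpha)$ and $(p,\alpha_p)$, for each $p\in E_i$.

Identify the types with the integers $1,\dots,N+|E(F)|$. Let $h=|V(K)|$. Then $h$ is at least $Q$ and at least the number of types, and $h=\mathrm{poly}(s)$ because $F$ has bounded degree. Put
$$T=h^{100},\qquad L=\ln T,\qquad J=h^2,\qquad z=h/T=T^{-0.99},\qquad k=\big\lceil\sqrt{2T\ln Q}\,/L\big\rceil .$$
Note that $\sqrt T/L\le k\le\sqrt T$.

Attach $k+\tau J$ new pendant vertices to each hub of type $\tau$. For each vertex hub $(i,\alpha)$ with $\alpha\neq0$, join two of its pendant vertices, creating a triangle. The result is $G^\circ$. It has at most $2hk\le2T^{0.51}$ vertices and at most $2hk$ edges. Add isolated vertices to obtain a graph $G$ with $3T$ vertices, all labeled 1. At least $2T+J$ of them are isolated, and every graph in $B(G,T)$ has at most $4T$ vertices.

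We extend this terminology to an arbitrary graph $H$.

- A *hub* is a vertex of degree at least $k$.
- Its *cloud* is the set of its neighbors that are not hubs.
- Its *type* is $\lfloor(|\text{cloud}|-k)/J\rfloor$.
- A *hole* is a hub whose type belongs to $V(F)$ and whose cloud spans no edge.

Let $S(H)$ be the set of types of the holes, and define $\mathrm{Dec}(H)=\mathrm{asg}(S(H))$.

A set $Y$ of vertex hubs of $K$ is *consistent* if, for each $p\in E(F)$, at most one hub of type $p$ has a neighbor in $Y$. Equivalently, for some $v\in\mathbb Z_Q^{E(F)}$, every member of $Y$ has the form $(i,v|_{E_i})$. A consistent set with type set $S$ has $|S|$ members, and it is determined by the values of $v$ on the edges covered by $S$. Thus
$$\#\{Y\text{ consistent with type set }S\}=Q^{|E(F)|-\mathrm{unc}(S)}.\tag{3}$$

Call $H$ *clean* if the following conditions hold.

1. Its hubs, with their types, induce a copy of $K$, and the clouds are disjoint.
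2. Fewer than $J$ vertices have a label other than 1, and none of them is a hub or lies in a cloud.
3. The non-hubs induce a graph of maximum degree at most $J$.
4. The set of holes is consistent.

Every clean graph contains a copy of $G^\circ$. Indeed, take $v$ as above for its holes. Translation by $v$ is a type-preserving automorphism of $K$ that maps every $(i,\alpha)$ with $\alpha\ne0$ to a hub that is not a hole. The clouds are disjoint and large enough, so this map extends to an embedding of $G^\circ$.

**Step 2. Choice of the distance:** Write $b(r)=|B(G,r)|$, and let $d\in\{0,\dots,T\}$ maximize $b(d)z^d$. We show in Step 7 that $d=T$. By definition,
$$b(d-j)\le z^jb(d)\qquad(0\le j\le d).\tag{4}$$
For $r\le T$, a script selects at most $r$ of at most $9T^2$ possible operations. Hence (1), with $y=1/T$, gives $b(r)\le T^re^{9T}$.

For a lower bound, fix $\nu_0=\lceil2T/L\rceil$ vertices of $G$, including those of $G^\circ$, and insert $r$ edges among them. Each isomorphism class arises at most $\nu_0!$ times. Put $\Lambda=\ln(2T/L^2)$. For $r=(1-o(1))T$, Stirling's formula gives
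$$\ln b(r)\ \ge\ \ln\binom{\binom{\nu_0}2-|E(G)|}{r}-\ln\nu_0!\ \ge\ r\Lambda-T-o(T).\tag{5}$$
Therefore
$$h^de^{9T}\ge b(d)z^d\ge b(T)z^T\ge h^T(2/L^2)^Te^{-2T}.$$
Since $\ln h=L/100$, we obtain $d=(1-o(1))T$. In particular, (5) holds for $r=d$.

**Step 3. Size of a typical graph:** We claim that all but a fraction $e^{-\Omega(T)}$ of the graphs $H\in B(G,d)$ satisfy
$$\big||E(H)|-d\big|\le T/L,\qquad 1.99\,T/L\le|V(H^\circ)|\le2.01\,T/L.\tag{6}$$

Let $D$ be a constant, chosen below, and call a component *large* if it has more than $D$ vertices. Suppose that the large components of $H$ have in total $aT/L$ vertices and $d+|E(G)|-\beta T/L$ edges. Here $0\le a\le4L$ and $\beta\ge0$, and there are $\mathcal O(T^2)$ possible pairs $(a,\beta)$. We count the graphs with a given pair.

The other components belong to finitely many isomorphism classes, so they can be chosen in $T^{\mathcal O(1)}$ ways. By the Catalan bound for plane forests, a spanning forest of the large components, with its labels, can be chosen in at most $(4m)^{aT/L}$ ways up to isomorphism. This forest has at least $(1-1/D)aT/L$ edges. It remains to choose at most
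$$d+|E(G)|-\big(\beta+(1-1/D)a\big)T/L$$
edges among at most $(a'T/L)^2/2$ pairs, where $a'=\max(a,0.1)$.

Apply (1) with $y=2L^2/(a'^2T)$. Then $e^{yM}\le e^T$, and uniformly in $a$,
$$\ln(1/y)=\Lambda+2\ln(a'/2)=(1+o(1))L.$$
By (5), the fraction of $B(G,d)$ with the given pair is at most
$$\exp\Big(T\big[f(a,\beta)+a/D+o(1+a+\beta)\big]\Big),\qquad f(a,\beta)=2+2\ln(a'/2)-a-\beta .$$

The function $f$ is continuous on $[0,\infty)^2$ and negative except at $(2,0)$. Moreover, $f/(1+a+\beta)\to-1$ at infinity. Hence there is a constant $c>0$ such that $f\le-c(1+a+\beta)$ unless $|a-2|<0.001$ and $\beta<0.001$. Take $D\ge2/c$. Then these two inequalities hold for all but a fraction $e^{-\Omega(T)}$ of the graphs. They imply (6), because the components that are not large have at most $\beta T/L$ edges.

**Step 4. Typical graphs are clean:** Fix a script for each $H\in B(G,d)$. We use the following consequence of (4). If every graph in a family can be recovered from some $H'\in B(G,d-j)$ by one of $A$ choices, then the family is at most a fraction $Az^j$ of $B(G,d)$.

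Suppose first that the script changes $j\ge J$ pairs at one vertex. Omit these changes to obtain $H'$. The fraction of such $H$ is at most
$$\sum_{j\ge J}4T\binom{4T}jz^j\le\sum_{j\ge J}4T(4eh/j)^j=\mathcal O(1/T).$$

A vertex with a label other than 1 can be *reset* as follows. If it was relabeled, omit the substitution. If it was inserted, omit the insertion and let an untouched isolated vertex of $G$ take its place. This saves one operation. The old graph is recovered by relabeling the vertex and possibly adding an isolated vertex. By resetting $J$ vertices, we see that the fraction of graphs with at least $J$ labels other than 1 is at most $(2m)^J\binom{4T}Jz^J=\mathcal O(1/T)$.

Now exclude these two families. In $H$, and in any $H'$ obtained by omitting an edge operation or resetting a vertex, the hubs are exactly the hubs of $G$. In each of these graphs, the set $W$ of hubs and cloud vertices has at most $2hk$ elements and spans $\mathcal O(hkJ)$ edges. Note that $W$ is determined by the graph alone. Consider three cases.

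- The script deletes an edge. Restore one deleted edge, incident with a hub if possible. It is one of the $\mathcal O(hkJ)$ edges inside $W(H')$.
- An inserted edge joins a hub to another hub, or to a vertex adjacent to another hub. Omit it. It is one of at most $2h^2k$ pairs between a hub and $W(H')$.
- A vertex of $W(H)$ has a label other than 1. Reset it. There are $\mathcal O(hk)$ choices for recovering $H$.

These cases account for a fraction $\mathcal O(hkJz)=\mathcal O(T^{-0.46})$. Every remaining graph satisfies conditions 1–3. Its holes are among the hubs $(i,0)$, so it also satisfies condition 4.

Let $\mathcal C$ be the set of clean graphs in $B(G,d)$ that satisfy (6). We have shown that
$$|\mathcal C|=(1-\mathcal O(1/N))\,b(d).\tag{7}$$

**Step 5. Random edges on a fixed frame:** Let $H$ be clean, and let $R$ be the set of its edges between non-hubs. Let $V$ consist of

- all non-hubs that are non-isolated or have a label other than 1, and
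- $j$ further isolated vertices labeled 1.

The *frame* of $(H,j)$ is the triple $(H-R,V,|R|)$, which is defined up to isomorphism. Let $\mathcal F$ contain one representative of each frame arising from $H\in\mathcal C$ and $0\le j\le J$. By (6), such graphs have enough isolated vertices.

Fix $\Phi=(H_0,V,q)\in\mathcal F$ and put $\nu=|V|$. By (6),
$$q=(1+o(1))T,\qquad1.98\,T/L\le\nu\le2.02\,T/L .$$
For a vertex hub $x$, let $P_x$ be the set of pairs inside its cloud. Let $P$ be the union of these disjoint sets, and put
$$M=\binom\nu2-|P|=(1+o(1))\nu^2/2 .$$
Let $X\subseteq V$ consist of the cloud vertices and the vertices with a label other than 1, so that $|X|\le2T^{0.51}$. Let $\Gamma_\Phi$ be the automorphism group of the subgraph of $H_0$ induced by $V$ and the hubs. It preserves $V$, $P$ and $X$. It acts faithfully on $V$, since a hub is determined by its cloud.

For any set $R$ of $q$ pairs in $V$, let $Y(R)$ be the set of vertex hubs $x$ with $R\cap P_x=\emptyset$, and let $S(R)$ be its type set. Let $\mathcal A_\Phi$ be the family of all $R$ for which $Y(R)$ is consistent. Call $R$ *sparse* if its maximum degree is at most $J$, and *full* if it meets every vertex of $V\setminus X$. We prove three statements for a uniformly random $R\in\mathcal A_\Phi$.

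- **(A)** $\mathrm{asg}(S(R))$ is $\mathcal O(1/N)$-close to $\pi_\Psi$.
- **(B)** $R$ is sparse with probability $1-\mathcal O(1/N)$.
- **(C)** $\mathbb E\big[(|\mathrm{Stab}_{\Gamma_\Phi}(R)|-1)\cdot\mathbf 1(R\text{ is sparse and full})\big]=\mathcal O(1/N)$.

*Proof of (A).* Put $\zeta=q/(M-q+1)$, and define $\theta$ by $Q^\theta=(1+\zeta)^{k^2/2}-1$. We have
$$\frac{k^2}2\ln(1+\zeta)=\Big(\frac2{(\nu L/T)^2}+o(1)\Big)\ln Q\ \in\ [0.48\ln Q,\ 0.52\ln Q],$$
so $\theta\in[0.4,0.6]$. Since $|P_x|=(1+\mathcal O(h^3/k))k^2/2$, every vertex hub $x$ satisfies
$$(1+\zeta)^{|P_x|}-1=(1+\mathcal O(T^{-0.45}))\,Q^\theta.$$

A given $t$-element subset of $P$ equals $R\cap P$ for exactly
$$\binom M{q-t}=\binom Mq\zeta^t\kappa_t$$
sets $R$ of $q$ pairs. Here $\kappa_t=\prod_{i<t}\frac{1-i/q}{1+i/(M-q+1)}$. We have $\max(0,1-t^2/q)\le\kappa_t\le1$, and hence $\kappa_t\ge1-t/\sqrt q$.

Let $Y$ be any set of vertex hubs. Summing over the possible sets $R\cap P$, the number of $R$ with $Y(R)=Y$ is
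$$\binom Mq\prod_{x\notin Y}\big((1+\zeta)^{|P_x|}-1\big)\cdot\mathbb E\kappa_t .$$
In this expectation, $t$ is a sum over the vertex hubs $x\notin Y$ of independent binomial variables with parameters $|P_x|$ and $\zeta/(1+\zeta)$, each conditioned to be positive. Each has mean at most $1+\zeta|P_x|\le1+\ln Q$. Thus $\mathbb Et\le h^2$ and $\mathbb E\kappa_t=1-\mathcal O(T^{-0.48})$. If $h'$ is the number of vertex hubs, we obtain
$$\#\{R:Y(R)=Y\}=(1+\mathcal O(T^{-0.4}))\binom MqQ^{\theta(h'-|Y|)}.\tag{8}$$
By (3) and (8), the distribution of $S(R)$ on $\mathcal A_\Phi$ is $\mathcal O(T^{-0.4})$-close to the distribution given by (2). Lemma 2 now gives (A).

*Proof of (B).* The empty set is consistent. By (8), $\mathcal A_\Phi$ therefore contains at least a fraction $2^{-h-1}$ of all sets of $q$ pairs. Among all such sets, the fraction that is not sparse is at most
$$\nu\binom\nu J\Big(q\Big/\binom\nu2\Big)^J\le\nu\,(\mathcal O(L)/J)^J\le2^{-J}.$$
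Since $J=h^2$, (B) follows.

*Proof of (C).* Condition on $R\cap P$, which determines membership in $\mathcal A_\Phi$. We may assume that $|R\cap P|\le J|X|$, since otherwise $R$ is not sparse. Then $R\setminus P$ is a uniformly random set of $q'=(1+o(1))T$ of the $M$ pairs outside $P$.

Let $g\in\Gamma_\Phi$ move exactly the set $U\subseteq V$, where $u=|U|\ge2$. Let $M_U$ be the number of pairs outside $P$ that avoid $U$. At most $2ku$ pairs of $P$ meet $U$, and $k/M=o(1/\nu)$. Therefore
$$\frac{M_U}M\le\frac{\binom{\nu-u}2-|P|+2ku}{\binom\nu2-|P|}\le\Big(1-\frac u\nu\Big)^2+\frac{2ku}M\le e^{-1.9u/\nu}.$$
Let $R_U$ be the set of pairs of $R\setminus P$ that meet $U$. The probability that $R_U$ is a given set of $r\le q'$ pairs is
$$\frac{\binom{M_U}{q'-r}}{\binom M{q'}}\le\Big(\frac{M_U}M\Big)^{q'-r}\Big(\frac{q'}{M-q'}\Big)^r\le e^{-1.9uq'/\nu}\Big(\frac{e^2q'}{M-q'}\Big)^r\le T^{-0.9u-0.95r}.$$

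If $R$ is full, then $r\ge|U\setminus X|/2$, so $T^{-0.95r}\le T^{-0.2|U\setminus X|}\,T^{-0.55r}$. If $g$ fixes $R$, then $R_U$ is a union of orbits of $g$ on pairs. Among the pairs meeting $U$, there are at most $u$ orbits of length one and at most $u\nu$ longer orbits. The sum of $T^{-0.55r}$ over all unions of these orbits is thus at most
$$(1+T^{-0.55})^u(1+T^{-1.1})^{u\nu}\le2^u .$$
Hence the probability that $R$ is full and fixed by $g$ is at most $2^uT^{-0.9u-0.2|U\setminus X|}$.

At most $u!$ elements of $\Gamma_\Phi$ move exactly $U$, and
$$\sum_{|U|=u}u!\,T^{-0.2|U\setminus X|}\le(|X|+\nu T^{-0.2})^u\le T^{0.8u}.$$
The expectation in (C) is therefore at most $\sum_{u\ge2}(2T^{-0.1})^u=\mathcal O(T^{-0.2})$.

**Step 6. From frames to isomorphism classes:** Let $R\in\mathcal A_\Phi$ be sparse. The graph $H_R=H_0+R$ has the same hubs and clouds as $H_0$, and its set of holes is $Y(R)$. It is therefore clean and contains $G^\circ$. It has the same labels and number of edges as the member of $B(G,d)$ from which $\Phi$ arose. By Lemma 1(c), $H_R\in B(G,d)$.

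Let $j$ be the number of vertices of $V$ that are isolated in $H_R$ and labeled 1. Then $(H_R,j)$ has frame $\Phi$, and $j=0$ exactly when $R$ is full. Let $\mathrm{aut}(H)$ be the number of automorphisms of $H$ after its isolated vertices labeled 1 are removed.

Two sparse sets in $\mathcal A_\Phi$ give isomorphic graphs exactly when they lie in the same orbit of $\Gamma_\Phi$. The stabilizer of $R$ has order $\mathrm{aut}(H_R)\,j!$. Consequently, if $H$ is clean and $(H,j)$ has frame $\Phi$, then
$$\frac{\#\{R\in\mathcal A_\Phi\text{ sparse}:H_R\cong H\}}{|\Gamma_\Phi|}=\frac1{\mathrm{aut}(H)\,j!}.\tag{9}$$

Put $Z=\sum_{\Phi\in\mathcal F}|\mathcal A_\Phi|/|\Gamma_\Phi|$. Each pair $(H,j)$ has only one frame. Summing (9) and using (B), we get
$$(1-\mathcal O(1/N))Z\le b(d)\sum_{j\ge0}\frac1{j!}=e\,b(d).\tag{10}$$
Next multiply (9) by $\mathrm{aut}(H)$ and take $j=0$. Since $x\le2(x-1)$ for $x\ge2$, statement (C) and (10) give
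$$\#\{H\in\mathcal C:\mathrm{aut}(H)>1\}=\mathcal O(Z/N)=\mathcal O(b(d)/N).\tag{11}$$
Finally, let $I$ be any set of inputs of $\Psi$. Summing (9) over $0\le j\le J$ and using (A), we get
$$\Big(\sum_{j=0}^J\frac1{j!}\Big)\,\#\{H\in\mathcal C:\mathrm{aut}(H)=1,\ \mathrm{Dec}(H)\in I\}\le\big(\pi_\Psi(I)+\mathcal O(1/N)\big)Z .$$
The sum on the left is $e-\mathcal O(1/N)$, which cancels the factor $e$ in (10). Together with (7) and (11), this gives
$$\Pr[\mathrm{Dec}(H)\in I]\le\pi_\Psi(I)+\mathcal O(1/N)$$
for $H$ uniform on $B(G,d)$. Since $I$ is arbitrary, the two distributions are $\mathcal O(1/N)$-close.

**Step 7. The distance equals $T$:** Suppose that $d<T$. By (7) and (11), at least $b(d)/2$ graphs $H\in\mathcal C$ have $\mathrm{aut}(H)=1$. By (6), each has at least $T^2/L^2$ non-adjacent pairs of non-isolated vertices. Insert such a pair as a marked edge. The resulting marked graphs are pairwise non-isomorphic. Each graph in $B(G,d+1)$ has at most $2T$ edges, so
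$$b(d+1)\ge b(d)\,T/(4L^2)>b(d)/z .$$
This contradicts the choice of $d$. Thus $d=T$, and the construction is explicit.

**Step 8. Padding and deletions:** Add isolated vertices to $G$ until it has $n=(3T)^{\lceil1/\varepsilon\rceil}$ vertices. Then $d\le n^\varepsilon$. By Lemma 1(a), the distribution of $\mathrm{Dec}(H)$ is unchanged.

If only deletions are allowed, carry out the construction with edge insertion as the only operation, and take the complement $\overline G$. Its minimum degree is at least $3T-1-2k>d$, so no vertex can become isolated and be deleted. Complementation is therefore a bijection between the two sets of similar graphs, and we let the decoder complement its input first. ∎

**Example 1.** To see where the bias comes from, let $F$ be a single edge $\{1,2\}$. Then $K$ consists of $Q$ disjoint paths, each with ends of types 1 and 2. A consistent set is empty, a single end, or both ends of one path. For $Q=100$ and $\theta=1/2$, equations (3) and (8) give the following weights.

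| Type set $S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Weight of one set of holes | 1 | 0.1 | 0.1 | 0.01 |
| Number of consistent sets | 1 | 100 | 100 | 100 |
| Total weight | 1 | 10 | 10 | 1 |

Each particular hole is unlikely to survive the insertion of edges. After the possible positions of the holes are counted, the two minimum vertex covers dominate.

The same construction shows that counting is hard.

**Corollary 1.** *Approximating $|B(G,d)|$ within any constant factor is NP-hard, even for $d\le n^\varepsilon$.*

*Proof.* Given a circuit $\Psi_0(x)$, let $\Psi(w,x,y)$ accept the all-zero input and every $(1,x,y)$ with $\Psi_0(x)=1$, where $y\in\{0,1\}^t$. Then $\pi_\Psi(w=0)$ equals 1 if $\Psi_0$ is unsatisfiable and is at most $2^{-t}$ otherwise.

Construct $G$ and $d$ for $\Psi$ as in Steps 1–7. Let $i=(w,1,1)\in V(F)$, and obtain $G'$ from $G$ by inserting an edge in the cloud of $(i,0)$. Then $B(G',d-1)\subseteq B(G,d)$ and $\mu_{G'}=\mu_G-1$. Let $H\in B(G,d)$ be clean.

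If $i\notin S(H)$, the embedding in Step 1 extends to $G'^\circ$. Hence $H\in B(G',d-1)$ by Lemma 1(c).

If $i\in S(H)$, then $H$ contains no copy of $G'^\circ$. Indeed, an embedding would map hubs bijectively to hubs and clouds into clouds. It could not decrease any type, so it would preserve all types, whereas $G'$ has no hole of type $i$. Thus every edit path from $G'$ to $H$ deletes an edge. By Lemma 1(c), $H\in B(G',d-1)$ then implies $\mu_G(H)\le d-2$, and so $H\in B(G,d-2)$. By (4), such graphs form a fraction at most $z^2$ of $B(G,d)$.

It follows that
$$|B(G',d-1)|/|B(G,d)|=\pi_\Psi(w=0)+\mathcal O(1/s).$$
For large $s$ and $t$, constant-factor estimates of the two counts decide whether $\Psi_0$ is satisfiable. Step 8 preserves both counts. ∎

## 5 $\mathrm{GU}_d$-generative ReLU

Fix $\delta\in(0,1)$. For a graph $G$ and an integer $d$, a *$\mathrm{GU}_d$-generative ReLU* is a network whose output graph, taken up to isomorphism, is $(1-\delta)$-close to uniform on $B(G,d)$.

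This is a weak requirement. It is met by any network that gives each graph of $B(G,d)$ probability at least $\delta/|B(G,d)|$, and it permits invalid outputs. As in the existence theorems of [4], the network may depend on $G$ in an arbitrary way.

Such a network could store a solution of an NP-hard instance in its weights. To obtain a lower bound, we use the assumption that a small circuit cannot produce far more solutions than it can store. Let $f_\lambda:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ be computable in polynomial time. We call this family a *keyless multi-collision-resistant hash function* if there is a polynomial $\kappa$ with the following property. No randomized polynomial-time algorithm with advice of polynomial length $\xi(\lambda)\ge\lambda$ finds, with probability at least $1/2$ for all large $\lambda$, a list of $\kappa(\xi(\lambda))$ distinct strings with the same image. This is a weak form of the notion introduced by Bitansky, Kalai and Paneth [20].

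**Theorem 2.** *Suppose that, for every $n$-vertex graph $G$ and every $d\le n^\varepsilon$, there is a $\mathrm{GU}_d$-generative ReLU of size at most a fixed polynomial in $n$. Then:*

*(a) for every satisfiable circuit $\Psi$, there is a circuit of size polynomial in that of $\Psi$ whose output on random bits is $(1-\delta/2)$-close to $\pi_\Psi$;*

*(b) keyless multi-collision-resistant hash functions do not exist.*

*Proof.* (a) Apply Theorem 1 with $s\ge2/\delta$. Take a network for the resulting pair $(G,d)$, and apply $\mathrm{Dec}$ to its output. Applying a map does not increase total variation distance, so the result is $(1-\delta+1/s)$-close to $\pi_\Psi$. The whole computation has a Boolean circuit of polynomial size.

(b) Given $f_\lambda$ and $\kappa$, choose $y$ with at least $2^\lambda$ preimages, and let $\Psi(x)$ test whether $f_\lambda(x)=y$. Use $y$ and the circuit from (a) as advice, of polynomial length $\xi$.

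Run the circuit repeatedly and keep a list of the distinct preimages found. For large $\lambda$, a list of fewer than $\kappa(\xi)$ preimages has $\pi_\Psi$-probability at most $\delta/4$. Each run therefore extends the list with probability at least $\delta/4$. By Markov's inequality, $\lceil8\kappa(\xi)/\delta\rceil$ runs produce $\kappa(\xi)$ preimages with probability at least $1/2$. ∎

## 6 $\mathrm{GU}_{n,d}$-generative ReLU

A *$\mathrm{GU}_{n,d}$-generative ReLU* receives the label and adjacency matrices of an $n$-vertex graph $G$, together with random bits. For every $G$, its output must be $(1-\delta)$-close to uniform on $B(G,d)$. For these networks we obtain an exact characterization.

**Theorem 3.**

*(a) There are $\mathrm{GU}_{n,d}$-generative ReLU networks of size polynomial in $n$, for all $n$ and all $d\le n^\varepsilon$, if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

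*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $G$ and $d\le n^\varepsilon$, outputs a graph that is $(1-\delta)$-close to uniform on $B(G,d)$. This includes every procedure that constructs or trains a network from $(G,d)$ in polynomial time and then runs it.*

*Proof.* **Lower bounds:** Given a circuit $\Psi$, apply Theorem 1 with $s\ge2/\delta$. Generate a graph, decode it, and evaluate $\Psi$ on the result. This never accepts an unsatisfiable circuit, and it accepts a satisfiable circuit with probability at least $\delta/2$. Repetition proves (b).

For the forward direction of (a), the integers $n$ and $d$ are bounded by a polynomial in $s$. The networks for all possible pairs $(n,d)$ can therefore be supplied as advice. Polynomially many repetitions make the failure probability smaller than the reciprocal of the number of circuits of size at most $s$. One choice of random bits then works for all these circuits, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

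**Upper bound:** Suppose that $\mathrm{NP}\subseteq\mathrm{P/poly}$. Encode graphs with at most $2n$ vertices by strings of a fixed polynomial length. The condition that a string encodes a graph in $B(G,d)$ is in NP. The condition that no smaller string encodes an isomorphic graph is in coNP. Their conjunction thus has polynomial-size circuits, and it accepts exactly one string for each member of $B(G,d)$.

By [14], the satisfying inputs of a circuit can be sampled within any fixed total variation error in randomized polynomial time with an NP oracle. Replace the oracle by polynomial-size circuits. Finally, convert the resulting circuit into a network using $a\wedge b=\mathrm{ReLU}(a+b-1)$ and $\neg a=1-a$. ∎

The upper bound also shows that a complexity assumption is unavoidable in Section 5. An unconditional superpolynomial lower bound for $\mathrm{GU}_d$-generative networks would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

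## 7 Conclusion

We showed that uniform generation of similar graphs can simulate uniform generation of the solutions of any NP problem. Constant depth and size $\mathcal O(n^2d)$ suffice to reach every graph within edit distance $d$ [4]. In contrast, no polynomial size suffices to approximate the uniform distribution, at any depth and even with a large constant error. For networks that read the graph, this statement is equivalent to $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For networks designed for a single graph, it follows from keyless multi-collision resistance.

These are worst-case results, and our graphs have vertices of high degree. It remains open whether uniform generation is efficient for source graphs of bounded degree, such as molecular graphs. We have not treated the case in which only substitutions are allowed. It would also be interesting to derive the lower bound of Section 5 from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone.
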